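# THE LONG-RUN EFFECT OF UPDATING A MIGRATION TABLE REPEATEDLY: MULTIPROPORTIONAL AND CHI-SQUARE TECHNIQUES UNDER FLUCTUATING TOTALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A migration table may be kept up to date by adjusting the latest estimate to each new set of marginal totals. We ask where such a chain of estimates goes when the totals merely fluctuate. The multiproportional (RAS) chain retains its initial interactions forever. For small fluctuations, we show that the modified Friedlander chain descends the gradient of a convex function and that the original Friedlander chain climbs it.

Suppose the totals are counted each period on an independent sample of $N$ migrants from a fixed positive table, with $N$ large. In the two-dimensional problem and in the (1FE), (2F), and (3F) problems, the modified Friedlander chain then forgets its initial table within order $N$ updates. With high probability it stays for an exponentially long time near a table that depends only on the true flows. For two-dimensional tables without excluded cells we find this limit in closed form: it halves every canonical correlation of the true table on Fisher's $z$ scale. In all four problems, a simple correction makes the chain approach the true table itself.

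---

Detailed migration flows are observed in census years, while in other years only some marginal totals may be available. Willekens, Pór, and Raquillet (1979) proposed two remedies: multiproportional adjustment, and a modification of the chi-square method of Friedlander (1961) that keeps all flows positive. They named the updating of tables between censuses as a topic for further research.

When updating becomes routine, each estimate is the natural prior for the next, and here the two methods differ. Take a $2\times2$ table with 25 migrants in every cell. Adjust it to row and column totals $(60,40)$, and adjust the result back to $(50,50)$. The multiproportional method returns the original table. The modified Friedlander method gives, to one decimal,

$$\begin{bmatrix}25&25\\25&25\end{bmatrix}\to\begin{bmatrix}37.5&22.5\\22.5&17.5\end{bmatrix}\to\begin{bmatrix}28.3&21.7\\21.7&28.3\end{bmatrix}.$$

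Do such discrepancies cancel or accumulate? If they accumulate, where do they lead? We show that they accumulate. When the fluctuations are sampling noise, they carry information about the unobserved interior of the table.

The paper has four sections. Section 1 formulates the problem and reviews related work. Section 2 derives the drift of a chain and determines its limit. Section 3 gives an illustration with Austrian data, and Section 4 lists open questions. Proofs are in Appendices A and B.

## 1. PROBLEM FORMULATION

### 1.1 Tables and Totals

Let $\Gamma$ be the finite set of cells to be estimated. Cells fixed in advance, such as a zero diagonal, are left out. Products and functions of arrays are taken cell by cell, and $|\cdot|$ is the Euclidean norm.

The data are sums over certain subsets of $\Gamma$. Let $V$ be the span of the indicator functions of these subsets; we assume that it contains the constants. Let $A$ be a matrix whose rows form a basis of $V$, and let $a_e$ be its column for cell $e$. The totals of an array $x$ are $Ax$. Put

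$$L(x)=\sum_{e\in\Gamma}x_e\,a_ea_e^{T}. \tag{1.1}$$

This matrix is positive definite when $x>0$.

Besides the two-dimensional problem, we consider the four problems of Willekens et al. for arrays classified by origin, destination, and migrant category. Their data are three faces (3F), two faces (2F), one face and the complementary edge (1FE), or three edges (3E).

Let $V^2$ be the span of the products of two members of $V$. We call a problem *complete* if $V^2=\mathbb R^\Gamma$, or equivalently if $x\mapsto L(x)$ is injective. The two-dimensional, (1FE), (2F), and (3F) problems are complete, because each cell is the intersection of two of the summed subsets. In the (3E) problem, $V^2$ is the space $V$ of the (3F) problem.

Fix reference totals $b$ belonging to a positive table with sum 1. Write

$$P=\{x\ge0: Ax=b\},\qquad P^+=\{x\in P:x>0\},$$

and let $D(y\|x)=\sum_e y_e\ln(y_e/x_e)$ be the I-divergence.

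### 1.2 Chains of Adjustments

Let $f$ be strictly convex on $(0,\infty)$ and four times continuously differentiable near 1, with $f(1)=f'(1)=0$ and $f''(1)=1$. The *adjustment* of a positive prior $m^o$ to given totals is the positive array $m$ with those totals that minimizes

$$\sum_e m^o_e\,f(m_e/m^o_e). \tag{1.2}$$

The method will matter only through the number $\kappa=-1-f'''(1)$.

| Method | $f(s)$ | $\kappa$ |
|---|---|---|
| Modified Friedlander | $(s-1)^2/(2s)$ | $2$ |
| Maximum likelihood | $s-1-\ln s$ | $1$ |
| Multiproportional | $s\ln s-s+1$ | $0$ |
| Friedlander | $(s-1)^2/2$ | $-1$ |

Given $m_0>0$ and totals $b_0=Am_0,b_1,b_2,\dots$, the *chain* takes $m_t$ to be the adjustment of $m_{t-1}$ to $b_t$. It is defined as long as these adjustments exist.

For every $m>0$ there is exactly one table $R(m)\in P^+$ with $\ln R(m)-\ln m\in V$ (Birch 1963, Csiszár 1975). It is the multiproportional adjustment of $m$ to $b$. Along a multiproportional chain, $R(m_t)$ never changes.

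We also consider a *corrected chain* with a parameter $h>0$. Before each adjustment, it replaces the prior $m$ by

$$m\exp(-\kappa h\,\ell(m)),\qquad \ell(m)_e=a_e^TL(m)^{-1}a_e. \tag{1.3}$$

The number $m_e\ell(m)_e$ is the leverage of cell $e$. With $h=1/N$ and $\kappa=2$, rule (1.3) lowers each estimated count $Nm_e$ by about twice its leverage. We put $\gamma=0$ for the plain chain and $\gamma=1$ for the corrected one.

### 1.3 Earlier Work

It is known that (1.2) can depend on the route taken. Csiszár (1991) used independence of the route as an axiom, and among distances of this form it singles out the I-divergence. For a single small adjustment, the methods agree to first order (Deville and Särndal 1992). The third derivative of the distance enters at second order (Newey and Smith 2004). Lahr and de Mesnard (2004) survey the updating literature. We know of no earlier determination of the long-run behavior of a chain.

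Vardi (1996) showed that repeated aggregate counts can identify Poisson flows through their second moments. Thus the presence of information in the fluctuations is not new. What we find is that an existing adjustment method extracts it, although the method estimates no covariance and keeps only its latest table.

Several tools are borrowed. Approximating a recursion by a differential equation follows Ljung (1977). The I-divergence is a standard Lyapunov function for flows such as (2.2) below (Alvarez et al. 2004), and their limits are known to be I-projections (Gunasekar et al. 2018). The function we minimize is a weighted effective resistance in the two-dimensional case (compare Ghosh et al. 2008). A related flow occurs in Physarum models (Bonifaci et al. 2012). The correction (1.3) resembles the leverage adjustment of Firth (1993).

## 2. THE DRIFT OF A CHAIN AND ITS LIMIT

### 2.1 The Drift Equation

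For a symmetric matrix $B$, define

$$g(x;B)_e=a_e^TL(x)^{-1}B\,L(x)^{-1}a_e,\qquad \Pi_xq=A^TL(x)^{-1}A(xq),$$

$$F(x;B)=\kappa\,x\,\big(g(x;B)-\Pi_xg(x;B)\big). \tag{2.1}$$

Here $\Pi_x$ is the least squares projection onto $V$ with weights $x$. Given a positive semidefinite matrix $\Sigma$, the *drift equation* on $P^+$ is

$$\dot x=F\big(x;\Sigma-\gamma L(x)\big). \tag{2.2}$$

The first theorem assumes no randomness. It says that the drift is governed by the accumulated squares of the changes $\Delta_t=b_t-b_{t-1}$. Put

$$M_t=\tfrac12\sum_{s=1}^t\Delta_s\Delta_s^T-ht\,\Sigma .$$

**Theorem 1**

Fix $\Sigma$, $S>0$, and $\eta>0$. There are constants $C,\delta_0>0$ with the following property. Let $0<h\le\delta\le\delta_0$ and $m_0>0$. Suppose that the solution of (2.2) with $x(0)=R(m_0)$ stays in $P^+$ and satisfies $L(x(\tau))\succeq\eta\,\mathrm{Id}$ for $0\le\tau\le S$. If

$$|b_t-b|\le\delta\quad\text{and}\quad|M_t|\le\delta\qquad\text{for }0\le t\le S/h, \tag{2.3}$$

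then for these $t$ the chain is defined, and

$$|m_t-x(ht)|+|R(m_t)-x(ht)|\le C\delta .$$

For $\gamma=0$, the drift equation is a gradient flow of the convex function

$$E(x)=\operatorname{tr}\big(\Sigma L(x)^{-1}\big). \tag{2.4}$$

When $\Sigma$ is positive definite, we put $E(x)=\infty$ if $L(x)$ is singular.

**Theorem 2**

Let $\gamma=0$ and $x(0)\in P^+$.

(i) If $\kappa>0$, the solution of (2.2) stays in $P^+$ for all $\tau\ge 0$ and converges to a table $\bar x\in P$. Moreover, $E(x(\tau))$ decreases to $\inf_{P^+}E$.

(ii) If in addition $\Sigma$ is positive definite, all minimizers of $E$ on $P$ have the same matrix $L$. The limit $\bar x$ is the minimizer $y$ for which $D(y\|x(0))$ is least. In a complete problem the minimizer is unique, and $\bar x$ does not depend on $x(0)$.

(iii) If $\kappa<0$ and $E(x(0))>\inf_{P^+}E$, then $\min_ex_e(\tau)\to0$ as $\tau$ approaches the end of the interval on which the solution exists in $P^+$.

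### 2.2 Sampled Totals

Let $\mu\in P^+$ be the true table. In each period $t\ge1$, let $N$ migrants fall independently into the cells with probabilities $\mu$, independently of other periods. Let $b_t$ be their totals divided by $N$. The chain starts from a fixed $m_0\in P^+$. In this section and the next,

$$h=1/N,\qquad \Sigma=L(\mu).$$

In a complete problem, let $x^*$ be the unique minimizer on $P$ of $\operatorname{tr}(L(\mu)L(x)^{-1})$.

**Theorem 3**

(i) If the solution of (2.2) from $m_0$ stays in $P^+$ on $[0,S]$, then $\max_{t\le SN}|m_t-x(t/N)|\to0$ in probability as $N\to\infty$.

Now let the problem be complete and $\kappa>0$. Put $x^\infty=x^*$ for the plain chain and $x^\infty=\mu$ for the corrected chain.

(ii) For every $\varepsilon>0$ there are $C,c>0$ such that, with probability at least $1-Ce^{-cN}$, the chain is defined and

$$|m_t-x^\infty|\le\varepsilon\qquad\text{for all } CN\le t\le e^{cN}.$$

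(iii) If $x^\infty>0$, there are $C,c,\delta_0>0$ such that the following holds for $T\ge N$ and $N^{-1/2}\le\delta\le\delta_0$. With probability at least $1-CTe^{-cN\delta^2}$, the chain is defined and

$$|m_t-x^\infty|\le C\big(e^{-ct/N}+\delta\big)\qquad\text{for all }t\le T.$$

The constants may depend on $A$, $f$, $\mu$, and $m_0$, but not on $N$.

The window in (ii) cannot be essentially widened. By (i), the chain has not moved after $o(N)$ updates. At the other end, a zero total terminates the chain, and in each period this has probability at least $e^{-C'N}$ for some $C'$.

Theorems 2 and 3 have three notable consequences.

(i) The corrected chain recovers every cell of a (3F) array from the faces alone. With probability tending to 1, its error after $C N\ln N$ updates is $O(\sqrt{\ln N/N})$.

(ii) Unless it starts at a minimizer of $E$, the original Friedlander chain pushes some flow below any given positive level within order $N$ updates, with probability tending to 1.

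(iii) In the (3E) problem with $\kappa>0$, the limit of the plain drift equation is the (3F) multiproportional adjustment of $m_0$ to three faces that depend on $\mu$ alone. Only edges were supplied to the chain.

### 2.3 The Limiting Table

Consider a two-dimensional table with no excluded cells, with row totals $r_i$ and column totals $c_j$. For $y\in P$, define the stochastic matrix

$$Q(y)_{jj'}=\sum_i\frac{y_{ij}\,y_{ij'}}{r_i\,c_j}.$$

Let $\pi_{ij}=r_ic_j$ be the entropy estimate. In (2.5) and (2.6), products are matrix products.

**Theorem 4**

For such a table,

$$x^*=\sum_{n\ge0}\frac{1}{2^{2n+1}(n+1)}\binom{2n}{n}\,\mu\,Q(\mu)^n=\tfrac12\mu+\tfrac18\mu Q(\mu)+\tfrac1{16}\mu Q(\mu)^2+\cdots. \tag{2.5}$$

In particular, $x^*\ge\mu/2$ in every cell. Further:

(i) The table $x^*$ has the canonical variables of $\mu$, and each canonical correlation $\rho$ of $\mu$ is replaced by $\tanh(\tfrac12\operatorname{artanh}\rho)$.

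(ii) The true table is recovered by

$$\mu=2x^*\big(\mathrm{Id}+Q(x^*)\big)^{-1}. \tag{2.6}$$

(iii) The limit is at least as accurate as the entropy estimate:

$$\sum_{ij}|x^*_{ij}-\mu_{ij}|\le\sum_{ij}|\pi_{ij}-\mu_{ij}|,\qquad \sum_{ij}\frac{(x^*_{ij}-\mu_{ij})^2}{\pi_{ij}}\le\frac14\sum_{ij}\frac{(\pi_{ij}-\mu_{ij})^2}{\pi_{ij}}.$$

The first sum in (iii) is the average absolute percentage error of Willekens et al., expressed as a fraction.

Formula (2.5) has a probabilistic reading. Move alternately from a row to a column and from a column to a row, using the conditional distributions of $\mu$. Stop when an independent simple random walk, started at 0, first reaches 1. If the initial row has distribution $r$, then $x^*$ is the joint distribution of the initial row and the final column.

The theorem also solves two of the three-dimensional problems. For (1FE), take origin-destination pairs as rows and migrant categories as columns. For (2F), apply (2.5) to each slice of the index shared by the two faces. A zero diagonal is allowed in both cases.

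For (3F) we have no closed form, but the following holds.

**Theorem 5**

(i) In a complete problem with $x^*>0$, the true table is the only solution $\nu$ of the linear conditions $A\nu=b$ and $g(x^*;L(\nu))\in V$.

(ii) In the (3F) problem without excluded cells, let $b$ be the faces of a positive product table $\pi_{ijk}=p_ip'_jp''_k$. If $\mu\in P^+$ is close enough to $\pi$, then $x^*>0$ and

$$x^*=\tfrac12(\pi+\mu)+O(|\mu-\pi|^2).$$

In case (ii), the chain acquires half of a weak three-factor interaction that leaves no trace in the expected faces.

### 2.4 Seasonal Totals

The drift responds to whatever moves the totals, and it need not be beneficial.

**Theorem 6**

Consider a square table with no excluded cells, whose reference row and column totals both equal $r$. Let $\alpha_1,\alpha_2,\dots$ be distinct, with $\sum_i r_i\alpha_i=0$. In period $t\ge1$, let the departures and the arrivals of region $i$ both be $r_i(1+(-1)^t\epsilon\alpha_i)$. If $\kappa>0$, the plain chain from any $m_0\in P^+$ satisfies

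$$\lim_{\tau\to\infty}\ \lim_{\epsilon\to0}\ m_{\lfloor\tau/\epsilon^2\rfloor}=\operatorname{diag}(r).$$

Under such a seasonal cycle, the modified Friedlander method ends by placing all migrants within their own regions.

## 3. NUMERICAL ILLUSTRATION (AUSTRIA)

From Table 1b of Willekens et al., classify the 79,516 Austrian migrants by region of origin and by whether they are aged 10-19. Take this $4\times2$ table as $\mu$. It has one canonical correlation, $\rho=0.154$, so that (2.5) reduces to

$$x^*=\pi+\frac{\mu-\pi}{1+\sqrt{1-\rho^2}}=\pi+0.503\,(\mu-\pi).$$

The numbers of departures aged 10-19 are as follows.

| Origin | Observed | Entropy estimate | Modified Friedlander limit |
|---|---|---|---|
| East | 5769 | 7658 | 6708 |
| South | 11985 | 9580 | 10789 |
| North | 6865 | 6649 | 6758 |
| West | 2808 | 3540 | 3172 |

The last column is computed from the formula and is the same for every initial table in $P^+$. A multiproportional chain started from the entropy estimate would fluctuate around that estimate.

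## 4. CONCLUSION AND FURTHER RESEARCH

Adjustment methods that are nearly indistinguishable in one small update differ completely in the long run. The multiproportional method preserves the interactions of the census table. The modified Friedlander method replaces them with interactions read from the fluctuations of the totals. The original Friedlander method drives the table to the boundary.

Sampling noise acts slowly, on a scale of $N$ updates. A seasonal swing of relative size $\epsilon$ acts on a scale of $\epsilon^{-2}$ updates. Where fluctuations are not sampling noise, the drift can be avoided by using the multiproportional method or by always adjusting the census table directly.

Three questions remain open. First, our results concern small fluctuations and tables of fixed size; we do not know whether the chain settles down under large seasonal swings. Second, we have no closed form for $x^*$ in the (3F) problem, or for a two-dimensional table with an excluded diagonal, and we have not shown that it is always positive there. Third, in the (3E) problem the drift equation conserves the three-factor interaction. Higher-order terms may erode it on a longer time scale.

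## APPENDIX A: PROOFS OF THEOREMS 1 TO 3

### Proof of Theorem 1

Let $\phi$ be the inverse of $f'$ near 0. Then $\phi(0)=\phi'(0)=1$ and $\phi''(0)=-f'''(1)$, so that

$$\ln\phi(w)=w+\tfrac12\kappa w^2+O(|w|^3). \tag{A1}$$

If $m^o>0$ and $w\in V$ is small, the gradient of (1.2) at $m^o\phi(w)$ is $w$. This gradient is orthogonal to every change that preserves the totals. By strict convexity, $m^o\phi(w)$ is therefore the unique adjustment of $m^o$ to the totals $A(m^o\phi(w))$.

**Lemma 1**

Let $K$ be a compact set of nonnegative arrays on which $L$ is positive definite. Uniformly for $m\in K$ and small $\Delta$, there is $w\in V$ with

$$A(m\phi(w))=Am+\Delta,\qquad w=A^TL(m)^{-1}\Delta+O(|\Delta|^2).$$

The same holds with $\exp$ in place of $\phi$.

*Proof.* The map $\lambda\mapsto A(m\phi(A^T\lambda))$ has derivative $L(m)$ at 0. The inverse of this derivative, and the second derivatives near 0, are bounded uniformly on $K$. The inverse function theorem gives the result. ∎

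We apply the lemma on $K_1=\{xe^u:x\in K_0,\ \max_e|u_e|\le1\}$, where

$$K_0=\{x\in P:L(x)\succeq\tfrac12\eta\,\mathrm{Id}\}.$$

The set $K_0$ is compact and convex. All implied constants below depend only on $A,b,f,\Sigma,S,\eta$; in particular, they are uniform over tables with very small cells. Put $x_t=R(m_t)$ and $\theta_t=|\Delta_t|^2+h$. Note that $\theta_t=O(\delta)$.

*Step 1: one update.* Suppose that $m_{t-1}>0$ and $x=x_{t-1}\in K_0$. Lemma 1 gives an array $xe^v$ with totals $b_{t-1}$, where $v\in V$ and $v=O(\delta)$. This array is $m_{t-1}$. Indeed, two positive arrays $y,y'$ with equal totals and $\ln y-\ln y'\in V$ satisfy $\sum(y-y')(\ln y-\ln y')=0$, so they coincide.

The prior $\tilde m=m_{t-1}\exp(-\gamma\kappa h\,\ell(m_{t-1}))$ thus has the form $xe^{O(\delta)}$, and its totals are $b_{t-1}+O(h)$. By Lemma 1, $m_t=\tilde m\,\phi(w)$ exists and is positive, with $w\in V$ and

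$$w=A^TL(x)^{-1}\Delta_t+O(\delta|\Delta_t|+h).$$

Hence $\ln m_t-\ln x-q\in V$, where, by (A1) and the identity $\ell(x)=g(x;L(x))$,

$$q=\ln\phi(w)-w-\gamma\kappa h\,\ell(m_{t-1})=\kappa\,g\big(x;\tfrac12\Delta_t\Delta_t^T-\gamma hL(x)\big)+O(\delta\theta_t).$$

So $x_t=R(xe^q)$ and $q=O(\theta_t)$. The totals of $xe^q$ are $b+A(xq)+O(\theta_t^2)$. A further use of Lemma 1 gives

$$x_t=x\exp\big(q-\Pi_xq+O(\theta_t^2)\big).$$

Let $G(x)$ be the right side of (2.2). Since $F$ is linear in its second argument, we obtain

$$x_t-x_{t-1}=hG(x_{t-1})+F(x_{t-1};M_t-M_{t-1})+O(\delta\theta_t). \tag{A2}$$

In particular, $x_t-x_{t-1}=O(\theta_t)$.

*Step 2: summation.* Let $t\le S/h$, and suppose that $x_0,\dots,x_{t-1}\in K_0$. Then

$$\sum_{s\le t}\theta_s=2\operatorname{tr}(M_t+ht\Sigma)+ht=O(1).$$

The function $F(\cdot\,;B)$ and its Lipschitz constant on $K_0$ are $O(|B|)$. Summation by parts gives

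$$\sum_{s=1}^tF(x_{s-1};M_s-M_{s-1})=F(x_{t-1};M_t)-\sum_{s=1}^{t-1}\big[F(x_s;M_s)-F(x_{s-1};M_s)\big]=O(\delta).$$

By (A2),

$$x_t=x_0+h\sum_{s=1}^tG(x_{s-1})+O(\delta).$$

The points $x(hs)$ satisfy the same relation with error $O(h)$, and $G$ is Lipschitz on $K_0$. The discrete Gronwall inequality yields $|x_t-x(ht)|=O(\delta)$. For small $\delta_0$ this implies $x_t\in K_0$, which continues the induction. Finally, $m_t=x_te^{O(\delta)}$, as in Step 1. ∎

### Proof of Theorem 2

Write $g=g(x;\Sigma)$ and $L=L(x)$. The gradient of $E$ is $-g$, and $\sum_ex_eg_e=E(x)$. The second derivative of $E$ in a direction $y$ is

$$2\operatorname{tr}\big(\Sigma L^{-1}HL^{-1}HL^{-1}\big)\ge0,\qquad H=L(y). \tag{A3}$$

It is positive if $\Sigma$ is positive definite and $H\neq0$.

Along a solution, $\dot E=-\kappa\sum_e x_e(g-\Pi_xg)_e^2$. For $y\in P$ we have $\sum y\,\Pi_xg=\sum x\,\Pi_xg=\sum xg$, and hence

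$$\frac{d}{d\tau}D(y\|x)=-\kappa\sum_e(y_e-x_e)g_e. \tag{A4}$$

For $y\in P$ with $L(y)$ positive definite, convexity gives

$$\sum_e(y_e-x_e)g_e\ge E(x)-E(y). \tag{A5}$$

(i) Take $y\in P^+$. Since $g\ge0$, the derivative (A4) is at most $\kappa E(x)\le\kappa E(x(0))$. No cell can therefore vanish in finite time.

Integrating (A4) and (A5), and using that $E$ decreases, we get

$$E(x(\tau))\le E(y)+\frac{D(y\|x(0))}{\kappa\tau}.$$

Thus $E(x(\tau))$ decreases to $E_*=\inf_{P^+}E$.

Let $x(\tau_n)\to\bar x$ with $\tau_n\to\infty$. Put $y=x(\tau_n)$ in (A5) and pass to the limit. This gives $\sum(\bar x-x)g\ge E(x)-E_*\ge0$. By (A4), $D(\bar x\|x(\tau))$ is nonincreasing. It tends to 0 along $\tau_n$, so it tends to 0. Pinsker's inequality, $(\sum|y-x|)^2\le2D(y\|x)$, shows that $x(\tau)\to\bar x$.

(ii) A bound on $E$ now bounds the least eigenvalue of $L$ from below. So $L(\bar x)$ is positive definite and $E(\bar x)=E_*$. As $P^+$ is dense in $P$, the table $\bar x$ minimizes $E$ on $P$. By (A3), the minimizers are exactly the $y\in P$ with $L(y)=L(\bar x)$, that is, with $y-\bar x$ orthogonal to $V^2$.

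The derivative of $\ln x(\tau)$ is $\kappa(g-\Pi_xg)$, which lies in $V^2$. For a minimizer $y$, the difference $D(y\|x(\tau))-D(\bar x\|x(\tau))$ is therefore constant in $\tau$. The first term is nonnegative and the second tends to 0. Hence $D(y\|x(0))\ge D(\bar x\|x(0))$. Strict convexity of $D(\cdot\|x(0))$ makes $\bar x$ the only minimizer with this property.

(iii) If the interval of existence is finite, the solution eventually leaves every compact subset of $P^+$, as claimed. Otherwise choose $y\in P^+$ with $E(y)<E(x(0))$. Now $E$ is nondecreasing. By (A4) and (A5), $D(y\|x(\tau))$ grows at rate at least $|\kappa|(E(x(0))-E(y))$. This forces the smallest cell to 0. ∎

### Proof of Theorem 3

The vectors $\xi_t=\sqrt N(b_t-b)$, $t\ge1$, are independent and centered, with covariance $\Sigma_0=L(\mu)-bb^T$.

Choose $\lambda$ with $A^T\lambda=1$. For $x\in P^+$ we have $L(x)\lambda=b$, so $g(x;bb^T)=1$ and $F(x;bb^T)=0$. Thus $\Sigma_0$ and $L(\mu)$ give the same drift equation, and we may apply Theorem 1 with $\Sigma_0$.

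**Lemma 2**

Fix $S$, and let $N^{-1/2}\le\delta\le1$. On any block of $SN$ consecutive periods, with time counted from the start of the block, condition (2.3) for $\Sigma_0$ fails with probability at most $CNe^{-cN\delta^2}$.

*Proof.* By Hoeffding's inequality, the coordinates of $\xi_t$ are subgaussian uniformly in $N$. This handles $|b_t-b|$.

The matrix $NM_t$ is the sum of the terms $\frac12(\xi_s-\xi_{s-1})(\xi_s-\xi_{s-1})^T-\Sigma_0$. Their entries are uniformly subexponential. They are centered, except for the very first term of the chain, where $\xi_0=0$; that term shifts the mean of $M_t$ by only $O(1/N)$. The terms with even $s$ are independent, and so are those with odd $s$.

Bernstein's inequality states that a sum of $n$ independent, centered, uniformly subexponential variables exceeds $u$ in absolute value with probability at most $2\exp(-c\min(u^2/n,u))$ (Vershynin 2018, Theorem 2.8.1). Apply it to each entry and each parity, with $u$ a small multiple of $N\delta$. A union bound over $t$ completes the proof. ∎

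Part (i) follows from Theorem 1 and Lemma 2 with $\delta=N^{-1/4}$.

For the other parts, write $U(x)=D(x^\infty\|x)$ and $U_0=U(m_0)+1$. The set

$$K=\{x\in P:U(x)\le U_0\}$$

is compact and convex. On $K$ we have $x\ge c\,x^\infty$, so $L(x)\succeq\eta\,\mathrm{Id}$ for some $\eta>0$. Also, $U$ is Lipschitz on a neighborhood of $K$ in $P$.

We claim that along the drift equation, at positive tables of $K$,

$$\dot U\le-c\,|x-x^\infty|^2. \tag{A6}$$

For $\gamma=0$, completeness and (A3) make $E$ strongly convex on $K$. Hence $E(x)-E(x^*)\ge c|x-x^*|^2$, and (A4) and (A5) give the claim. For $\gamma=1$, the computation of (A4) gives

$$\dot U=-\kappa\sum_e(\mu_e-x_e)\,g\big(x;L(\mu-x)\big)_e=-\kappa\operatorname{tr}\Big[\big(L(x)^{-1}L(\mu-x)\big)^2\Big].$$

The trace is the squared norm of $L(x)^{-1/2}L(\mu-x)L(x)^{-1/2}$, and completeness gives the claim again.

A solution that starts at a positive table of $K$ therefore stays in $K$. It also stays positive, since the ratios $\dot x_e/x_e$ are bounded there.

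(ii) On $K$ we have $U\le C|x-x^\infty|$, so (A6) gives $\dot U\le-cU^2$. Given $0<\varepsilon'\le U_0/2$, there is thus an integer $S$ such that $U(x(S))\le\varepsilon'$ for every positive starting table in $K$.

Cut time into blocks of length $SN$, and suppose that (2.3) holds on each block. If $R(m_t)\in K$ at the start of a block, Theorem 1 applies. At the end of the block it gives

$$U(R(m_t))\le\varepsilon'+C\delta\le2\varepsilon'\le U_0,$$

provided that $\delta$ is small enough. By induction this holds for every block.

After the first block, the comparison solutions stay in $\{U\le2\varepsilon'\}$. By Pinsker's inequality, $|m_t-x^\infty|\le2\sqrt{\varepsilon'}+C\delta$. Choose first $\varepsilon'$ and then $\delta$, independently of $N$, to make this at most $\varepsilon$.

By Lemma 2, the probability that some block up to time $T\ge N$ fails is at most $CTe^{-cN\delta^2}$. Taking $T=e^{c'N}$ with $c'$ small proves (ii). Bounded values of $N$ are absorbed into $C$.

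(iii) Now $K$ is a compact subset of $P^+$. On it,

$$\tfrac12|x-x^\infty|^2\le U(x)\le\sum_e\frac{(x_e-x_e^\infty)^2}{x_e}\le C|x-x^\infty|^2 .$$

So (A6) gives $\dot U\le-cU$, and

$$|x(\tau)-x^\infty|\le Ce^{-c\tau}|x(0)-x^\infty|.$$

Choose an integer $S$ so large that both $U$ and the distance to $x^\infty$ are at least halved in time $S$. As in (ii), for $\delta\le\delta_0$ the tables $R(m_{jSN})$ stay in $K$. Their distances $d_j$ from $x^\infty$ satisfy $d_{j+1}\le d_j/2+C\delta$, whence $d_j\le2^{-j}d_0+2C\delta$. Within the block that begins at $jSN$, we have $|m_t-x^\infty|\le C(d_j+\delta)$. The probability bound is the one obtained in (ii). ∎

## APPENDIX B: PROOFS OF THEOREMS 4 TO 6

### Proof of Theorem 4

The functions $E$ and $g(x;L(\mu))$ do not depend on the basis chosen for $V$. Take a basis $\{1,u_a,v_a\}$ of canonical variables of $\mu$. Thus $\{1,u_a\}$ is an orthonormal basis of the functions of the row, with weights $r$, and $\{1,v_a\}$ is one for the functions of the column, with weights $c$. By the singular value decomposition, these may be chosen so that

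$$\mu_{ij}=r_ic_j\Big(1+\sum_a\rho_au_a(i)v_a(j)\Big),\qquad 0\le\rho_a<1. \tag{B1}$$

Put $\rho_a=0$ for any index that occurs on one side only.

Write $Q=Q(\mu)$. Then $Q1=1$, $c^TQ=c^T$, and $Qv_a=\rho_a^2v_a$. So the matrix product $\mu Q^n$ is a table in $P^+$, of the form (B1) with $\rho_a^{2n+1}$ in place of $\rho_a$.

The coefficients $w_n$ in (2.5) are positive, and the generating function of the Catalan numbers gives

$$\sum_{n\ge0}w_n\rho^{2n+1}=\frac{\rho}{1+\sqrt{1-\rho^2}}=\tanh\big(\tfrac12\operatorname{artanh}\rho\big),\qquad\sum_{n\ge0}w_n=1 .$$

The right side of (2.5) is therefore a table $x\in P^+$ of the form (B1), with correlations $s_a=\rho_a/(1+\sqrt{1-\rho_a^2})$. Equivalently, $\rho_a=2s_a/(1+s_a^2)$.

In our basis, $L(\mu)$ and $L(x)$ consist of diagonal entries 1 and of one $2\times2$ block for each pair $(u_a,v_a)$. These blocks are related by

$$\begin{bmatrix}1&\rho_a\\\rho_a&1\end{bmatrix}=\frac1{1+s_a^2}\begin{bmatrix}1&s_a\\s_a&1\end{bmatrix}^2 .$$

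Hence $L(x)^{-1}L(\mu)L(x)^{-1}$ is diagonal, and

$$g(x;L(\mu))_{ij}=1+\sum_a\frac{u_a(i)^2}{1+s_a^2}+\sum_a\frac{v_a(j)^2}{1+s_a^2}.$$

This array belongs to $V$. The gradient of the convex function $E$ at $x$ is thus orthogonal to all directions in $P$, and $x=x^*$. This proves (2.5) and (i).

Since $Q(x^*)1=1$ and $Q(x^*)v_a=s_a^2v_a$, the two sides of (2.6) agree on the basis $\{1,v_a\}$. This proves (ii).

For (iii), the chi-square sums equal $\sum_a(\rho_a-s_a)^2$ and $\sum_a\rho_a^2$, and $\rho_a/2\le s_a\le\rho_a$. Next, write $\|\cdot\|_1$ for the sum of absolute values. We have $\mu Q^n-\pi=(\mu-\pi)Q^n$, and multiplication on the right by a stochastic matrix does not increase $\|\cdot\|_1$. So $\|\mu Q^n-\mu\|_1\le2\|\mu-\pi\|_1$. The term $n=0$ contributes no error, and the remaining weights sum to $1/2$. ∎

In the (2F) problem, $V$ is a direct sum over slices, $P$ is a product, and $E$ is a sum. Each term of $E$ is unchanged when the corresponding slices of $\mu$ and $x$ are multiplied by the same constant. This justifies applying (2.5) slice by slice.

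### Proof of Theorem 5

For $x>0$, define the linear map $\mathcal K_xy=g(x;L(y))$. In a complete problem,

$$\sum_ey_e(\mathcal K_xy)_e=\operatorname{tr}\big[(L(x)^{-1}L(y))^2\big]>0\qquad\text{for }y\ne0.$$

Consequently,

$$Ay=0\ \text{ and }\ \mathcal K_xy\in V\quad\text{imply}\quad y=0. \tag{B2}$$

A table $x\in P^+$ minimizes $E$ if and only if $\mathcal K_x\mu\in V$. So $\mu$ satisfies the conditions in (i), and by (B2) it is their only solution.

For (ii), note that $\mathcal K_\pi\pi=\ell(\pi)$ is the sum of the squares of any basis of $V$ that is orthonormal with weights $\pi$. Take a basis made of products of one-index functions. Each of its members depends on at most two indices, and so does its square. Hence $\mathcal K_\pi\pi\in V$.

The derivative of $(x,\mu)\mapsto\mathcal K_x\mu$ at $(\pi,\pi)$ is

$$(\dot x,\dot\mu)\mapsto\mathcal K_\pi(\dot\mu-2\dot x).$$

By (B2), $\mathcal K_\pi$ induces an isomorphism from $\ker A$ to $\mathbb R^\Gamma/V$. The implicit function theorem gives a smooth solution $x(\mu)\in P^+$ of $\mathcal K_x\mu\in V$ near $\pi$, with $\dot x=\dot\mu/2$. This solution is $x^*$. ∎

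### Proof of Theorem 6

Let $\sigma$ be the totals of the array $\operatorname{diag}(r_i\alpha_i)$, so that $b_t=b+(-1)^t\epsilon\sigma$ for $t\ge1$. Take $h=2\epsilon^2$ and $\Sigma=\sigma\sigma^T$. Then $M_t=O(\epsilon^2)$, and (2.3) holds with $\delta=O(\epsilon)$. By Theorems 1 and 2(i), the inner limit is $x(2\tau)$.

For $x\in P^+$, put $W=A^TL(x)^{-1}\sigma$. This is the unique member of $V$ for which $xW$ has row and column totals $r_i\alpha_i$, and $E(x)=\sum x_{ij}W_{ij}^2$. With $v=\sum r_i\alpha_i^2$, expanding the squares gives

$$\sum_{ij}x_{ij}(W_{ij}-\alpha_i)^2=\sum_{ij}x_{ij}(W_{ij}-\alpha_j)^2=E(x)-v .$$

Therefore

$$\sum_{ij}x_{ij}(\alpha_i-\alpha_j)^2\le4\,(E(x)-v). \tag{B3}$$

For $x=(1-s)\operatorname{diag}(r)+s\,rr^T$ with $0<s<1$, one checks that $W_{ij}=(\alpha_i+\alpha_j)/(2-s)$ and $E(x)=2v/(2-s)$. Thus $\inf_{P^+}E=v$.

By Theorem 2(i), the right side of (B3) tends to 0 along the solution. As the $\alpha_i$ are distinct, every off-diagonal cell tends to 0, and the limit is $\operatorname{diag}(r)$. ∎
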